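# Limits of Distributed Tracking of Correlated Equilibria in Regime Switching Games With Known Own Payoffs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to polylogarithmic factors, how often a Markov switched game may change if agents on a graph are to track its correlated $\epsilon$-equilibria. Each agent knows its own current payoff function and observes its realized payoff and its neighbors' actions. The number $K$ of agents and the tolerance $\epsilon\le 1/(2K)$ are fixed, equilibrium is in the swap sense, and the agents share a clock and action labels. If they know nothing else about the payoffs, the worst-case critical switching rate is $1/\Lambda$, where $\Lambda=\max_k\min\{A^k,\sqrt{M^k}\}$. Here $A^k$ counts the actions of agent $k$, and $M^k$ counts the joint actions of the agents outside its connected component. If a fixed graph and the list of $\Theta$ regimes are common knowledge, and action sets have size at most $\Theta$, the rate is $1$, $\Theta^{-1/3}$ or $\Theta^{-1/2}$, according as the graph has one, two or more components. The lower bounds hold for every algorithm and every step-size. The upper bounds use a protocol by which an agent signals through a payoff function that it does not know.**

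***Index Terms*—Correlated equilibrium, lower bound, Markov chain, neighborhood monitoring, regime switching, tracking, uncoupled dynamics.**

## I. Introduction

Consider a repeated game whose payoffs jump at random times, played by agents who see the actions of their neighbors in a graph and of nobody else. After a jump, the agents need time to find a new *correlated equilibrium* (CE) [2], and they can track it only if the jumps are far enough apart. Namvar Gharehshiran, Krishnamurthy, and Yin [1] proposed this model and gave a regret-based algorithm for it. Their simulations indicate that observing neighbors speeds up convergence considerably. Their analysis lets the step-size tend to zero in a fixed game, so it does not say how much a graph can help or which switching rates can be tolerated.

We answer both questions for the version of the model in [1, Remark 2.2(3)], where each agent knows its own overall payoff function. (If part of that function is unknown and arbitrary, it may reward one unknown action, and the agent must then search its actions on any graph.)

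*Main Results:* Fix the number $K$ of agents and a tolerance $\epsilon\le1/(2K)$. The agents share a clock and action labels, and the regime changes with probability at most $\rho$ per period. We study the *outage*, the probability that the discounted frequency of play is not an $\epsilon$-CE, in the swap sense, of the current regime. There are two main results.

First, suppose that no agent knows the others' payoffs. Theorem 3.1 gives a rule with outage at most $\rho\Lambda$ times a polylogarithmic factor, with $\Lambda$ as in the abstract. For every graph with $\Lambda\ge16$, it also gives an explicit game in which all rules have outage at least $\min\{1,\rho\Lambda\}/128$. Thus, up to polylogarithmic factors, the graph matters only through its connected components.

The square root in $\Lambda$ appears already for two unlinked agents with $A$ actions each. Neither sees the other's actions or knows which of its own actions the other can tell apart. Nevertheless, they reach an $\epsilon$-CE in about $\sqrt A$ periods, long before either could try all its actions. Rules that ignore action labels, such as the algorithm of [1], need order $A$ periods in some static games (Proposition 3.1).

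Second, suppose that the graph is fixed and that the list of $\Theta$ possible games is common knowledge, with at most $\Theta$ actions per agent. Theorem 3.2 shows that the role of $\Lambda$ is then played by $1$ for a connected graph, by $\Theta^{1/3}$ for two components, and by $\Theta^{1/2}$ for three or more.

*Literature:* The algorithm of [1] builds on regret matching [3]. Later work treats large deviations of such algorithms [8] and tracking by dynamic no-regret policies [9]. The closest quantitative results are those of Dagan, Daskalakis, Fishelson, and Golowich [5] and of Peng and Rubinstein [6]. For fixed $\epsilon$, they compute an $\epsilon$-CE with communication polylogarithmic in $A$. With payoff observations alone, [5] needs $A\operatorname{polylog}A$ periods, which is optimal up to logarithms when payoff functions are unknown. We know of no earlier sublinear upper bound, or polynomial lower bound, for unlinked agents who know their own payoffs.

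Using play to communicate is an established idea in uncoupled dynamics [7], repeated games [10], and multiplayer bandits [11]. There the sender knows what the receiver can observe, whereas here it does not. Our row-and-column schedule resembles grid quorums [12], and the role of common labels goes back to [13]. We use the multiscale learner of [5], [6], and a thinning step that adapts the two-player sparsification in [6]; see also [14].

*Organization:* Section II describes the model. Section III gives the algorithm and states the results. Section IV proves Theorem 3.1. Section V works out examples, and Section VI discusses limitations. The remaining proofs are in the appendices.

## II. Markov Switched Game With Known Own Payoffs

The game has the following components.

1) *Agents and Actions:* There are $K\ge2$ agents. Agent $k$ has action set $\mathcal A^k=\{1,\dots,A^k\}$ with $A^k\ge2$. Put $\bar A=\max_kA^k$ and $\mathcal A^S=\prod_{l\in S}\mathcal A^l$ for a set $S$ of agents.

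2) *Markov Chain:* The regime $\theta_n$ takes $\Theta$ values and is independent of the agents' coins. Its transition matrix is $I+\rho Q$, where $0<\rho\le1$ and $Q$ is a generator with $|q_{ij}|\le1$.

3) *Payoffs:* In regime $\theta$, the profile $\boldsymbol a$ gives agent $k$ the payoff $U^k(\boldsymbol a;\theta)\in[0,1]$.

4) *Connectivity Graph:* Each regime has an undirected graph $G(\theta)$ on the agents. For a graph $G$, let $\mathcal O_k$ be the set of agents outside the connected component of $k$. Define

$$M^k=\prod_{l\in\mathcal O_k}A^l,\qquad \Lambda(G)=\max_k\min\big\{A^k,\sqrt{M^k}\big\}.\tag{1}$$

A connected graph has $\Lambda(G)=1$.

5) *Information:* Before period $n$, agent $k$ is told the function $U^k(\cdot;\theta_n)$. After the period, it observes its realized payoff and its neighbors' actions.

6) *Rules:* A rule selects each agent's action from that agent's information, its private coins, and the period number. An *uncoupled* rule may also depend on $K$, the action counts, $\epsilon$, $\rho$, and an upper bound on (1). A *model-based* rule may depend on the entire list of regimes, including all payoffs and graphs, and on $Q$. In neither case is $\theta_n$ announced.

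*Remark 2.1:* We do not assume the splitting of payoffs into local and global terms in [1, (5)]. All our lower-bound games do have that form.

Throughout, $\log$ has base 2, and $C$ denotes constants that depend only on $K$ and $\epsilon$.

## III. Tracking Algorithm and Main Results

### A. Collective Behavior and Outage

For a step-size $\mu\in(0,1]$, the collective behavior is

$$\bar z_1=e_{\boldsymbol a_1},\qquad \bar z_n=(1-\mu)\bar z_{n-1}+\mu e_{\boldsymbol a_n},$$

where $e_{\boldsymbol a}$ is the point mass at $\boldsymbol a$. This is [1, (14)], initialized to have total mass one.

*Definition 3.1:* The *gap* of a distribution $z$ is

$$\Gamma(z;\theta)=\max_k\ \max_{\phi:\mathcal A^k\to\mathcal A^k}\ \sum_{\boldsymbol a}z(\boldsymbol a)\big[U^k(\phi(a^k),\boldsymbol a^{-k};\theta)-U^k(\boldsymbol a;\theta)\big].\tag{2}$$

We call $z$ an $\epsilon$-CE of regime $\theta$ if $\Gamma(z;\theta)\le\epsilon$. The *outage* is $O_n=\mathbb P(\Gamma(\bar z_n;\theta_n)>\epsilon)$.

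The gap is convex in $z$ and lies in $[0,1]$.

*Remark 3.1:* Equation (2) is the swap form of approximate equilibrium [4]–[6]. The polytope in [1, (15)] allows $\phi$ to change only one action. It contains ours, so our upper bounds apply to it. Our lower bounds do not: that polytope contains the uniform distribution in every game once all $A^k\ge1/\epsilon$.

### B. Tracking Algorithm

The algorithm is built on a subroutine with a fixed duration, named a *call*. Each agent privately submits an action. After the call, each agent $k$ holds an estimate in $[0,1]^{A^k}$ of the vector $U^k(\cdot,\boldsymbol a^{-k})$, where $\boldsymbol a$ is the submitted profile.

**Algorithm 1.** Time is divided into frames of equal length. In each frame, every agent proceeds as follows.

***Step 0)* Initialization:** Record the current own payoff function and discard the past.

***Step 1)* Learning:** Take part in $R$ calls, and compute from their results the own coordinates of a list of $N$ profiles (Lemma 4.3).

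***Step 2)* Play:** Cycle through the list until the frame ends.

The parameters are set in Section IV-C. If the regime changes during a frame, any undefined quantity is given an arbitrary legal value.

### C. Main Results

Fix $K$ and $0<\epsilon\le1/(2K)$.

*Theorem 3.1 (Uncoupled Rules):* For all action counts, the following hold.

1) For every $\rho$ and $\Lambda\ge1$, there are an uncoupled rule and a step-size such that, in every game with $\Lambda(G(\theta))\le\Lambda$ for all $\theta$,

$$\limsup_{n\to\infty}O_n\le C\rho\Lambda\log^C(\bar A/\rho).\tag{3}$$

This remains true if the observed payoffs carry errors of size at most $\epsilon/(72K)$, which may depend on the past.

2) Let $G$ be a graph with $\Lambda=\Lambda(G)\ge16$. There is a game on $G$, with payoffs in $\{0,1\}$ and at most $\Lambda^3$ regimes, in which

$$O_n\ge\max\Big\{\frac{\min\{1,\rho\Lambda\}}{128},\ 1-\frac{8\min\{n,1/\rho\}}{\Lambda}\Big\}\tag{4}$$

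for all $\rho$, $\mu$ and $n$. This holds for every rule, even a model-based rule with shared coins.

*Proof:* See Section IV. ■

*Theorem 3.2 (Model-Based Rules):* Let the graph $G$ be the same in all regimes, and let payoffs be observed exactly. Put $\gamma=0$, $1/3$ or $1/2$ if $G$ has one, two, or at least three components, respectively.

1) Every game on $G$ with $\Theta$ regimes has a deterministic model-based rule and a step-size such that

$$\limsup_{n\to\infty}O_n\le C\rho\,\Theta^\gamma\log^C(\bar A\Theta).\tag{5}$$

2) Let $\Theta\ge2$. Put $\Lambda'=\Theta^{1/3}$ if $G$ has two components, and $\Lambda'=\sqrt\Theta/(2\log\Theta)$ if it has more. If $\Lambda'\ge16$, there is a game on $G$, with at most $\Theta$ regimes and at most $\Theta$ actions per agent, in which (4) holds with $\Lambda'$ in place of $\Lambda$. This again holds for every rule, even with shared coins.

*Proof:* See Appendix B. ■

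Call an uncoupled rule *neutral* if relabeling the actions in a static game relabels the law of play in the same way. The algorithm of [1] is neutral, since it starts from uniform strategies and distinguishes actions only through play and regrets.

*Proposition 3.1:* For every graph, agent $k$, neutral rule, $\mu$ and $n$, there is a static game in which $O_n\ge1-2n/\min\{A^k,M^k\}$.

*Proof:* See Appendix C. ■

*Remark 3.2:* Our upper bounds are small only when $\rho$ is small compared with the chosen $\mu$, whereas [1] takes $\rho=\mu$. Outage cannot vanish in general under that scaling. Suppose that one agent earns 1 from one of two actions and 0 from the other, and that the regime decides which. The two sets of $\epsilon$-CE are then at least $1/2$ apart in total variation, while $\bar z_n$ moves by at most $\mu$ per period. We make no use of [1, Theorem 3.1].

## IV. Proof of Theorem 3.1

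Section IV-A shows how to signal through an unknown payoff function. Section IV-B builds a call from such signals, and Section IV-C turns calls into tracking. Section IV-D proves the lower bound. In the first two subsections the regime is constant, and each payoff is observed with error at most $\nu\ge0$.

### A. Signaling Through an Unknown Payoff Function

Fix a *receiver* $k$ and a set $S$ of *senders*. Suppose that all other agents hold actions known to $k$. The receiver's payoff is then a matrix $V(i,c)$, with rows $i\in\mathcal A^k$ and columns $c\in\mathcal A^S$. The receiver knows $V$.

A *slot* with the pair $(c,c')$ transmits a message of $\ell$ bits in $\ell+2$ periods. The senders play $c$, then $c'$, and then $c$ for each bit 1 and $c'$ for each bit 0. The receiver holds one row $i$. It *accepts* the slot if its first two observations differ by more than $4\nu$. It then decodes each later observation by the nearer of the first two.

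Two observations of the same entry differ by at most $2\nu$. Hence an accepted slot is always decoded correctly. Moreover, the slot is accepted whenever $|V(i,c)-V(i,c')|>6\nu$.

The senders do not know which pairs are distinguishable, and the receiver must choose the right row at the right time. The next lemma resolves both difficulties.

*Lemma 4.1:* Let each cell $(x,y)$ of a finite grid $X\times Y$ be publicly assigned a pair $(c(x,y),c'(x,y))$. The senders hold a message and a cell $(x^*,y^*)$. In a public order, they send the message once with the pair of $(x,y^*)$ for each $x\in X$, and once with the pair of $(x^*,y)$ for each $y\in Y$. The receiver can choose its rows, as a function of $V$ alone, so that it accepts some slot whenever

$$\|V(\cdot,c(x^*,y^*))-V(\cdot,c'(x^*,y^*))\|_\infty>6\nu.\tag{6}$$

*Proof:* Form a bipartite graph with sides $X$ and $Y$. Join $x$ to $y$ if some row separates the two columns assigned to $(x,y)$ by more than $6\nu$. The receiver selects a maximal matching in this graph. For each matched edge $(x,y)$, it plays a separating row both in the slot indexed by $x$ and in the slot indexed by $y$.

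Under (6), $(x^*,y^*)$ is an edge, so by maximality one of its endpoints is matched. If $y^*$ is matched to $x$, then slot $x$ carries the pair of $(x,y^*)$, and the receiver's row separates that pair. The case in which $x^*$ is matched is symmetric. ■

### B. Implementing a Call

*Lemma 4.2:* Suppose $\Lambda(G)\le\Lambda$. There is a deterministic uncoupled call of at most $C\Lambda\log\bar A$ periods whose estimates have sup-norm error at most $6K\nu$. The agents need not know $G$.

*Proof:* Let $\boldsymbol a$ be the submitted profile. The call has three parts.

*Relay.* Each agent in turn sends a leading 1 followed by the $\lceil\log\bar A\rceil$ bits of its action. Each bit takes $K-1$ periods. The source plays action 2 throughout if the bit is 1. Any other agent plays 2 once it has seen a neighbor do so during these periods. In all other cases, agents play 1. Afterwards each agent $k$ knows its component, the actions submitted in that component, and the set $\mathcal O_k$.

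*Direct search.* Each agent $k$ with $A^k\le\Lambda$ in turn tries all its actions, while the others hold their submitted actions. Its observations, clipped to $[0,1]$, have error at most $\nu$.

*Tests.* For every $k$ and every set $S\not\ni k$ with $|\mathcal A^S|\le\Lambda^2$, the schedule has a block with receiver $k$ and senders $S$. The remaining agents hold their submitted actions. An agent with $A^k>\Lambda$ has $M^k\le\Lambda^2$ by (1). It uses the block with $S=\mathcal O_k$, for which it knows $V$ from the relay. A receiver plays action 1 in blocks that it does not use.

Let $b$ be the senders' submitted profile. For $T\subseteq S$, let $b_T$ be $b$ with its coordinates in $T$ reset to action 1. The block contains a test for each $T\subseteq S$ and $l\in S\setminus T$, defined as follows.

For $j\in S$, put $d_j=\lceil\sqrt{A^j}\rceil$ and fix a surjection $\lambda_j:\{1,\dots,d_j\}^2\to\mathcal A^j$. Let

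$$X=Y=\prod_{j\in S}\{1,\dots,d_j\},\qquad c(x,y)=\big(\lambda_j(x_j,y_j)\big)_{j\in S}.$$

Let $c'(x,y)$ be $c(x,y)$ with coordinate $l$ reset to 1. Sender $j$ picks a preimage $(x_j^*,y_j^*)$ of its coordinate of $b_T$. The senders then run Lemma 4.1 with the message $b^l$. This requires no communication among them: each needs only its own preimage and the slot index, and only $l$ changes action within a slot.

Either the receiver accepts a slot and learns $b^l$, or

$$\|V(\cdot,b_T)-V(\cdot,b_{T\cup\{l\}})\|_\infty\le6\nu.\tag{7}$$

After all tests, the receiver starts with $T=\emptyset$ and considers the senders $l$ in order. If test $(T,l)$ had an accepted slot, it keeps $T$ unchanged. Otherwise it adds $l$ to $T$. At the end it knows every coordinate of $b_T$, and it outputs $V(\cdot,b_T)$. By (7), the error is at most $6K\nu$.

There are at most $K^23^K$ tests. Each has $2|X|\le2^{K+1}\Lambda$ slots of $\lceil\log\bar A\rceil+2$ periods. The other two parts also fit within the stated bound. ■

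### C. From Calls to Tracking

Put $\eta=\epsilon/12$.

*Lemma 4.3:* Let $0<\beta\le1/2$, and suppose that calls in a static game have error at most $\eta$. There are $R,N\le C\log^C(\bar A/\beta)$ and a procedure, using $R$ calls and private coins, that gives each agent its coordinates of a list of $N$ profiles. With probability at least $1-\beta$, the uniform distribution on the list has gap at most $8\eta$.

*Proof:* See Appendix A. ■

Use Lemma 4.2 with $\nu=\epsilon/(72K)$, so that $6K\nu=\eta$. Let $D$ be the total duration of the $R$ calls. Set the frame length and the step-size to

$$F=D+N\Big\lceil\frac{D}{\eta N}\Big\rceil,\qquad \mu=\frac\eta F.$$

Call a frame *good* if its regime is constant and its list has gap at most $8\eta$. Since $D/F\le\eta$, the uniform distribution on the play of a good frame has gap at most $9\eta$.

Let $J=\lceil\eta^{-1}\ln(1/\eta)\rceil$ and $n\ge(J+2)F$. Suppose that the last $J$ complete frames are good and that the regime has not changed since the first of them began. The weights in $\bar z_n$ have three properties:

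- The unfinished frame has total weight at most $\mu F=\eta$.
- The periods before the $J$ frames have total weight at most $(1-\mu)^{JF}\le\eta$.
- Within each of the $J$ frames, every weight is at least $(1-\mu)^F\ge1-\eta$ times the average weight in that frame.

By the third property and convexity, the weighted play of each of the $J$ frames has gap at most $10\eta$. The first two properties then give $\Gamma(\bar z_n;\theta_n)\le12\eta=\epsilon$.

The regime changes with probability at most $\rho$ per period, and Lemma 4.3 applies conditionally on the regime path. Therefore

$$O_n\le\rho(J+1)F+J\beta.\tag{8}$$

Since $F\le C\Lambda\log^C(\bar A/\beta)$, the choice $\beta=\rho/2$ proves (3). In a static game the first term of (8) is absent, so the same rule reaches an $\epsilon$-CE within $(J+2)F$ periods with probability at least $1-J\beta$.

### D. The Lower Bound

Fix a graph and an agent $k$, and put $S=\mathcal O_k$. In a *search game*, each regime $\theta$ specifies a profile $b_\theta\in\mathcal A^S$ and a 0–1 matrix $V_\theta$ whose column $b_\theta$ contains a 1. The payoffs are

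$$U^k=V_\theta(a^k,\boldsymbol a^S),\qquad U^l=I_{\{a^l=b_\theta^l\}}\quad(l\in S),$$

and zero for all other agents. The regime is drawn uniformly in period 1. In each later period it is redrawn uniformly with probability $\rho$.

A map $f:\mathcal A^S\to\mathcal A^S$ is *admissible* if its output on each connected component depends only on its input on that component. The *one-shot value* of the game is

$$\kappa=\max_{f,g}\ \mathbb P\big[V_\theta(g(V_\theta),f(b_\theta))=1\big],$$

where $\theta$ is uniform, $f$ is admissible, and $g$ maps matrices to rows.

*Lemma 4.4:* If $\Lambda\ge16$ and $\kappa\le4/\Lambda$, then every rule satisfies (4) in the search game.

*Proof:* Call a profile a *hit* if it pays agent $k$ one in regime $\theta_n$. Suppose $\Gamma(z;\theta_n)\le\epsilon$. Each $l\in S$ then plays $b_{\theta_n}^l$ with $z$-probability at least $1-\epsilon$. A constant deviation therefore earns agent $k$ at least $1-(K-1)\epsilon$, and so

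$$z(\text{hits})\ge1-K\epsilon\ge1/2.\tag{9}$$

Let $s\le n$ be the time of the last draw, and put $t=n-s+1$. Condition on the times of all draws, the regimes before $s$, and all coins. Then $\theta=\theta_n$ is still uniform.

For $\tau<s$, the profile $\boldsymbol a_\tau$ is fixed. Constant maps are admissible, so it is a hit with probability at most $\kappa$.

For $s\le\tau\le n$, a component within $S$ receives no information about $\theta$ except its own coordinates of $b_\theta$. Hence $\boldsymbol a_\tau^S=f_\tau(b_\theta)$ for an admissible $f_\tau$. Now run the component of $k$ fictitiously from period $s$, reporting payoff zero to $k$ in every period. (Define the rule arbitrarily on impossible histories.) In this run, agent $k$ plays some row $g_\tau(V_\theta)$ in period $\tau$.

The real and fictitious actions agree up to and including the first hit from period $s$ on. A hit in $[s,n]$ thus requires $V_\theta(g_\tau(V_\theta),f_\tau(b_\theta))=1$ for some $\tau\in[s,n]$. This has probability at most $t\kappa$.

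It follows that $\mathbb E[\bar z_n(\text{hits})\mid t]\le t\kappa$. By (9) and Markov's inequality,

$$\mathbb P\big(\Gamma(\bar z_n;\theta_n)\le\epsilon\mid t\big)\le2t\kappa\le8t/\Lambda.\tag{10}$$

Since $\mathbb Et\le\min\{n,1/\rho\}$, this gives the second bound in (4). For the first, let $t_0=\lfloor\Lambda/16\rfloor\ge\Lambda/32$. By (10),

$$O_n\ge\tfrac12\mathbb P(t\le t_0)\ge\tfrac12\big(1-(1-\rho)^{t_0}\big)\ge\tfrac14\min\{1,\rho t_0\}\ge\tfrac1{128}\min\{1,\rho\Lambda\}.\qquad■$$

*Lemma 4.5:* If $q$ is a prime with $q\le A^k$ and $q^2\le M^k$, there is a search game with $q^3$ regimes and $\kappa\le2/q$.

*Proof:* Identify $\mathbb F_q$ with a subset of $\mathcal A^k$, and the plane $\mathbb F_q^2$ with a subset of $\mathcal A^S$. For $\theta=(\alpha_1,\alpha_0,\xi)\in\mathbb F_q^3$, define

$$b_\theta=(\xi,\alpha_1\xi+\alpha_0),\qquad V_\theta(i,c)=1\iff i\in\mathbb F_q\text{ and }c=(i,\alpha_1i+\alpha_0).$$

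Thus the receiver knows a line, and the senders jointly know a point on it.

A success with $f(b_\theta)=b_\theta$ requires $g(V_\theta)=\xi$. This has probability at most $1/q$, because $\xi$ is independent of the line. Any other success requires the line to pass through the two distinct points $b_\theta$ and $f(b_\theta)$. Given $b_\theta$, the slope is uniform and at most one slope qualifies. This case also has probability at most $1/q$. ■

Choose $k$ attaining the maximum in (1). By Bertrand's postulate there is a prime $q\in(\Lambda/2,\Lambda]$. Lemmas 4.4 and 4.5 now prove part 2 of Theorem 3.1. ■

## V. Examples

Table I lists the critical mean time between jumps, up to polylogarithmic factors. In its last column, action sets may have any size up to $\Theta$.

**TABLE I. Critical Value of $1/\rho$ in the Worst Case**

| Graph | Uncoupled, $A$ actions each | Model-based, $\Theta$ regimes |
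|---|---|---|
| Connected | $1$ | $1$ |
| $K=2$, no link | $A^{1/2}$ | $\Theta^{1/3}$ |
| $K\ge3$, two components | $A$ | $\Theta^{1/3}$ |
| Three or more components | $A$ | $\Theta^{1/2}$ |

The numerical study in [1] uses three agents and one link. With $A$ actions each, the isolated agent has $M^k=A^2$, so $\Lambda=A$, as for the empty graph. For uncoupled rules, that link therefore changes the worst-case critical rate by at most a polylogarithmic factor. A second link improves it by a factor $A^{1-o(1)}$. For model-based rules both links count, and the exponent falls from $1/2$ to $1/3$ and then to $0$.

## VI. Discussion

For agents who know their own payoffs, neighborhood monitoring yields a polynomial worst-case gain only by merging connected components. Between components, payoffs themselves carry information, and the two theorems determine how long this takes.

The results are sharp only up to polylogarithmic factors, and only for fixed $K$ and $\epsilon$. The exponent of the logarithm grows with $1/\epsilon$, as it does in [5], [6]. Algorithm 1 is cooperative: agents know the others' action counts and follow a common schedule, and we claim no incentive to do so during Step 1. We also keep the set of agents fixed, although [1] allows it to vary.

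## Appendix A
## Proof of Lemma 4.3

We use the following result of [5, Theorem 1.1], applied to exponential weights; see also [6]. For integers $d,W\ge1$ and $H=W^d$, there is a deterministic learner that chooses distributions $p_h$ on $A$ actions from the earlier vectors $v_1,\dots,v_{h-1}\in[0,1]^A$ and guarantees, for every sequence,

$$\max_\phi\frac1H\sum_{h=1}^H\sum_ip_h(i)\big[v_h(\phi(i))-v_h(i)\big]\le\sqrt{\frac{\ln A}{2W}}+\frac1d.\tag{11}$$

Take $d=\lceil1/\eta\rceil$ and $W=\lceil\eta^{-2}\ln\bar A\rceil$, so that the right side is at most $2\eta$. Put $\zeta=\eta/(6K)$. Let $R_0$, $L$ and $N_0$ be, in this order, the least positive integers for which

$$2K\bar AHe^{-2R_0\eta^2},\qquad 6K^2\bar AHe^{-2L\zeta^2/H^2},\qquad K\bar A^Le^{-HN_0\eta^2/2}\tag{12}$$

are each at most $\beta/3$. Then $R=HR_0$ and $N=HN_0$ are at most $C\log^C(\bar A/\beta)$.

*Step 1: Learning.* In round $h$, each agent $k$ submits $R_0$ independent samples from its distribution $p_h^k$ and feeds the average result to its learner. Let $u_h^k$ be its expected payoff vector against $\prod_{l\ne k}p_h^l$. Apply Hoeffding's inequality to the true payoff vectors of the samples, conditionally on the past. Except with the first probability in (12), every average is within $2\eta$ of the corresponding $u_h^k$. By (11), the distribution

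$$\pi=\frac1H\sum_h\prod_kp_h^k$$

then has gap at most $6\eta$. Condition on such an outcome.

*Step 2: Thinning.* A short sample from $\pi$ may have a large gap, since a swap map can exploit actions that occur only once. We therefore shrink the supports first.

Omitting the agent's index, put $\bar p=H^{-1}\sum_hp_h$, and put $w_h=p_h/\bar p\in[0,H]$ on the support of $\bar p$. Each agent draws $i_1,\dots,i_L$ independently from its $\bar p$ and sets

$$Z_h=\frac1L\sum_{r=1}^Lw_h(i_r),\qquad \tilde p_h=\frac1{LZ_h}\sum_{r=1}^Lw_h(i_r)e_{i_r}.$$

If $Z_h=0$, it sets $\tilde p_h=e_{i_1}$. For a fixed function $\psi$ with values in $[0,1]$, Hoeffding's inequality gives

$$\mathbb P\big(|Z_h\tilde p_h(\psi)-p_h(\psi)|>\zeta\big)\le2e^{-2L\zeta^2/H^2}.\tag{13}$$

If the deviation is at most $\zeta$ both for $\psi$ and for the constant 1, then $|Z_h-1|\le\zeta$ and $|\tilde p_h(\psi)-p_h(\psi)|\le2\zeta$.

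Let $\tilde u_h^k$ be the payoff vector against $\prod_{l\ne k}\tilde p_h^l$. To compare an entry with that of $u_h^k$, replace $p_h^l$ by $\tilde p_h^l$ one agent at a time. At each replacement, the function being averaged is independent of agent $l$'s sample, so (13) applies. Outside at most $K^2\bar AH+KH$ events of the form (13), we obtain $|Z_h-1|\le\zeta$ and $\|\tilde u_h-u_h\|_\infty\le2K\zeta$ for all agents and all $h$.

For each agent, define

$$\omega(i)=\max_j\frac1H\sum_hw_h(i)\big[u_h(j)-u_h(i)\big].$$

This lies in $[0,1]$, because $\sum_hw_h(i)=H$. Its mean under $\bar p$ is the agent's best swap gain under $\pi$, which is at most $6\eta$. Hence $L^{-1}\sum_r\omega(i_r)\le6\eta+\zeta$, except with probability $e^{-2L\zeta^2}$.

The exceptional events of this step have total probability at most the second quantity in (12). Outside them, every agent and every $\phi$ satisfy

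$$\frac1H\sum_{h,i}\tilde p_h(i)\big[\tilde u_h(\phi(i))-\tilde u_h(i)\big]\le4K\zeta+\zeta+\frac1L\sum_r\omega(i_r)\le7\eta.$$

Here we replaced $\tilde u_h$ by $u_h$, and then $\tilde p_h$ by $Z_h\tilde p_h$.

*Step 3: Listing.* For each $h$, the agents independently draw $N_0$ profiles from $\prod_k\tilde p_h^k$. For a fixed agent and swap map, the gain on this list is an average of $N$ independent variables in $[-1,1]$, and its mean is at most $7\eta$. It exceeds $8\eta$ with probability at most $e^{-N\eta^2/2}$. Each agent uses at most $L$ actions, so at most $\bar A^L$ maps matter for that agent. A union bound gives the third quantity in (12). ■

## Appendix B
## Proof of Theorem 3.2

*Upper Bound.* Apply Lemma 4.3 with exact calls and $\beta=1/(2\Theta)$. By a union bound, some choice of the coins yields a list with gap at most $8\eta$ in every regime. Build these coins into the rule.

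Provided that all earlier calls were exact, the profile submitted in a given call is now a publicly known function of $\theta$. We show that this call can then be made exact in $C\Theta^\gamma\log\bar A$ periods. Induction over the calls, followed by the argument for (8) without the term $J\beta$, gives (5).

First run the relay of Lemma 4.2, which suffices for a connected graph. Otherwise treat each receiver $k$ in turn, with $S=\mathcal O_k$, while the rest of its component holds the submitted actions. The receiver's matrix $V$ and the senders' profile $b$ belong to a public set of at most $\Theta$ pairs. Call $V$ and $b$ *partners* if $(V,b)$ is in this set. The receiver needs the column $V(\cdot,b)$. Matrices whose columns are all equal can be ignored.

*Two components.* After the relay, every sender knows $b$. Put $d=\lceil\Theta^{1/3}\rceil$. Call a profile *rare* if it has at most $d$ partners, and *common* otherwise. There are at most $\Theta/d\le d^2$ common profiles. For each possible $V$, fix a row $i_V$ and a pair of columns that this row separates.

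The first stage has $d$ slots, during which the receiver holds $i_V$. If $b$ is rare, the senders transmit $b$ once with the pair of each of its partners. The receiver accepts at least the slot belonging to $V$, and learns $b$.

The second stage has $2d$ slots. Place the common profiles on a $d\times d$ grid, fill any spare cells arbitrarily, and pair every cell with the profile $\mathbf 1=(1,\dots,1)$. If $b$ is common, the senders transmit it by Lemma 4.1.

In all unused slots the senders hold one profile, so these slots are not accepted. If no slot in either stage is accepted, then $b$ is common and $V(\cdot,b)=V(\cdot,\mathbf 1)$. In every case the receiver knows the column.

*Three or more components.* Put $d=\lceil\sqrt\Theta\rceil$. The senders first hold $b$ for $d$ periods. If $V$ has at most $d$ partners, the receiver repeatedly plays a row that separates two remaining candidates for $b$. Each period eliminates a candidate, until all survivors have the same column.

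At most $d$ matrices have more than $d$ partners. Reserve one slot for each such matrix and each sender $l$. If the matrix depends on coordinate $l$, fix two profiles that differ only in that coordinate, and a row separating them. The senders use this pair, with $l$ transmitting $b^l$. In the slots reserved for its own matrix, the receiver plays these rows. It thereby learns every coordinate of $b$ on which $V$ depends.

*Lower Bound.* For two components, take a prime $q\in(\Lambda'/2,\Lambda']$. Give one agent $q$ actions, give an agent of the other component $q^2$ actions, and give everyone else two. Lemmas 4.4 and 4.5 apply.

For three or more components, put $m=\lfloor\sqrt\Theta\rfloor$. Choose a receiver and two senders in three different components. Each of these senders has $m$ actions. The receiver has $m^2$ actions, identified with the senders' joint actions, which we call cells. Every other agent has two actions. Those outside the receiver's component have target action 1 in all regimes, and none of them affects the receiver's payoff.

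Let $\chi$ color the $m^2$ cells with $m$ colors. A regime is a cell $b=(b^1,b^2)$, which is also the senders' target. Set

$$V_b(i,c)=1\iff i=c\text{ and }\chi(c)=\chi(b).$$

The receiver's matrix depends only on the color of $b$.

A one-shot strategy consists of maps $f_1,f_2$ of $\{1,\dots,m\}$ to itself and a map $g$ from colors to cells. Only colors $x$ with $\chi(g(x))=x$ can produce a success, and $g$ is injective on these colors. It therefore suffices to bound, for all $f_1,f_2$ and all injective partial maps $g$, the number of cells $b$ with

$$g(\chi(b))=\big(f_1(b^1),f_2(b^2)\big).\tag{14}$$

Color the cells independently and uniformly. For a fixed triple $(f_1,f_2,g)$, the events (14) are independent over $b$, and each has probability at most $1/m$. Let $r=\lceil6m\log m\rceil\ge2em$. The probability that at least $r$ of them occur is at most

$$\binom{m^2}{r}m^{-r}\le(em/r)^r\le2^{-r}\le m^{-6m}.$$

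There are at most $m^{2m}(m^2+1)^m\le m^{5m}$ triples. Hence, for some coloring, every triple has fewer than $r$ solutions of (14). That coloring satisfies

$$\kappa\le\frac{6\log m}{m}\le\frac{6\log\Theta}{\sqrt\Theta}\le\frac4{\Lambda'},$$

and Lemma 4.4 completes the proof. ■

## Appendix C
## Proof of Proposition 3.1

Let $m=\min\{A^k,M^k\}$ and $S=\mathcal O_k$. We may assume $m\ge2$. Fix distinct profiles $c_1,\dots,c_m\in\mathcal A^S$. Consider the static search games in which $V(i,c)=1$ exactly when $i\le m$ and $c=c_i$, and the target $b$ is one of the $c_i$.

For any target $b\in\mathcal A^S$, let $P_\tau(c\mid b)$ be the probability that the senders play $c$ in period $\tau$. It does not depend on $V$, since the rule is uncoupled and the senders observe nothing from the component of $k$. Neutrality gives $P_\tau(\sigma c\mid\sigma b)=P_\tau(c\mid b)$ for every coordinatewise permutation $\sigma$. These permutations act transitively on $\mathcal A^S$. Thus $\sum_bP_\tau(c\mid b)$ does not depend on $c$, and so equals 1.

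Draw $b$ uniformly from $\{c_1,\dots,c_m\}$. In any period, the senders then play any given profile with probability at most $1/m$. The receiver's fictitious actions from the proof of Lemma 4.4 are independent of $b$ and of the senders' coins. A hit in the first $n$ periods therefore has probability at most $n/m$. By (9), $\bar z_n$ is an $\epsilon$-CE with probability at most $2n/m$ on average over $b$, and hence for some $b$. ■
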